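\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\M}{\mathbb M}
\newcommand{\one}{\mathbf 1}
\newcommand{\sd}{\pi_\eta}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cV}{\mathcal V}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Gibbs Law for Constant Step Size SGD in the Non-convex Regime:\\ Bias, Variance, and the Critical H\"older Exponent $1/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Averages of constant step size stochastic gradient descent (SGD) are asymptotically normal on dissipative non-convex objectives, but the center and variance of the limit are defined only implicitly. We determine both for small step sizes, when the gradient noise is isotropic Gaussian and the critical points are nondegenerate. If the gradient is H\"older continuous with exponent $\alpha>1/2$, the stationary density equals an explicitly corrected Gibbs density, with relative error $O(\eta^{\alpha-1/2}\log^3(1/\eta))$ on compact sets. This holds although the mixing time may be exponential in $1/\eta$. The exponent is sharp: at $\alpha=1/2$, the stationary mass can swing between two wells of equal depth and curvature as $\eta\to0$. For a unique global minimizer we prove a Cram\'er--Rao lower bound on the limiting variance, and show that it is attained when the barrier of every other local minimizer is smaller than its suboptimality. Otherwise the variance generically diverges, and we compute its exact asymptotics.
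\end{abstract}

\section{Introduction}

The risk functions of robust regression, mixture models and neural networks usually have several local minimizers. They are often trained by stochastic gradient descent (SGD) with a fixed step size. Such a run does not settle at a point. It is a Markov chain~\cite{DDB}, and quantifying its uncertainty requires an understanding of its stationary regime.

We consider an objective $f:\R^d\to\R$ and the iteration
\begin{equation}\label{eq:sgd}
\theta_{k+1}=\theta_k-\eta\bigl(\nabla f(\theta_k)+\sigma\xi_{k+1}\bigr),\qquad k\ge0,
\end{equation}
where the $\xi_k$ are independent standard Gaussian vectors and $\sigma>0$ is fixed. Yu, Balasubramanian, Volgushev and Erdogdu~\cite[Proposition 2.1, Theorem 2.1]{YBVE} proved the following, for this and more general noise. If $f$ is dissipative, $\nabla f$ grows at most linearly and $\eta$ is small, then the chain has a unique stationary law $\sd$, to which it converges geometrically, and for Lipschitz $\phi$,
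\begin{equation}\label{eq:clt}
n^{-1/2}\sum_{k<n}\bigl(\phi(\theta_k)-\sd(\phi)\bigr)\overset{d}{\longrightarrow}\mathcal N\bigl(0,\cV_\eta(\phi)\bigr).
\end{equation}
To use \eqref{eq:clt}, one needs to know where the center $\sd(\phi)$ lies and how large $\cV_\eta(\phi)$ is. The bias bounds of~\cite{YBVE} vanish with $\eta$ only under conditions that exclude suboptimal local minimizers. That paper also points to variance lower bounds in the non-convex case as a delicate question.

There is a natural guess. Iteration \eqref{eq:sgd} is the Euler scheme for a Langevin diffusion whose stationary density is
\[
\mu_\eta(\theta)=Z^{-1}e^{-f(\theta)/T},\qquad T=\eta\sigma^2/2 .
\]
The difficulty is that the temperature is tied to the step size. With several wells, the mixing time is exponential in $1/\eta$. The usual estimates multiply a polynomially small discretization error by this time, and so give no information; see the discussion in~\cite{AIMM}. We determine how much smoothness the guess requires. Our contributions are the following.

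\begin{itemize}
\item Theorem~\ref{thm:gibbs} identifies the density of $\sd$ up to a factor $1+o(1)$, including where it is exponentially small, when $\nabla f$ is $\alpha$-H\"older with $\alpha>1/2$. Corollary~\ref{cor:bias} gives the limit of the center in \eqref{eq:clt}.
\item Theorem~\ref{thm:sharp} shows that the Gibbs law fails at $\alpha=1/2$. Roughness far from every critical point can then decide which global minimizer SGD prefers, and $\sd(\phi)$ need not converge.
\item Theorem~\ref{thm:var} gives a Cram\'er--Rao lower bound for $\cV_\eta(\phi)$, and a phase transition between efficiency and divergence, with the exact prefactor.
\end{itemize}

To our knowledge, the first and third results are new even for $C^\infty$ objectives. The proof of the Gibbs law never follows the chain for a mixing time. We cut each rare transition between wells at a step from which both its future and its reversed past are ordinary descents. Descents are short, and over such times SGD is almost reversible.

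\medskip
\textbf{More Related Works.} For strongly convex objectives, the efficiency of averaging is due to~\cite{PJ}, and the constant step size bias is expanded in~\cite{DDB}. Recent works such as~\cite{WWN,ZMM} describe the rescaled stationary law around a single minimizer. Concentration near the critical set is proved in~\cite{BHS} for non-smooth objectives. For several wells, large deviation theory~\cite{Kifer,AIMM} covers general noise and smooth objectives, and determines the mass of a well up to a factor $e^{o(1/\eta)}$. This precision cannot distinguish wells of equal energy. Bias bounds for the Langevin algorithm assume convexity~\cite{PW}, or have constants that can be exponential in $1/T$~\cite{RRT,JLMS}.

Several ingredients come from elsewhere. Our measure of irreversibility is the shadow work of~\cite{SCC}. The forward--backward decomposition of transitions belongs to transition path theory~\cite{EV}, and stationary weights are recovered from balanced transition rates in~\cite{BL}. The test function at a saddle is the classical one for the Eyring--Kramers formula~\cite{BEGK,LMS}; in those works the stationary law is known in advance. The mechanism of our counterexample is Landauer's blowtorch effect~\cite{Landauer}, with the heat supplied by discretization.

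\medskip
\textbf{Notation.} We write $\norm\cdot$ for the Euclidean norm, $B(z,r)$ for a closed ball, $H_z=\nabla^2f(z)$ and $f^*=\min f$. A measure and its continuous density share a symbol, and $\sd(\phi)=\int\phi\,d\sd$. All asymptotics are as $\eta\to0$. Positive constants $c,C$ may change from line to line and do not depend on $\eta$.

\section{Gibbs Law for the Constant Step Size SGD}\label{sec:gibbs}

We first list the assumptions. The tail conditions are those of~\cite{YBVE}.

\begin{assumption}[Linear growth and dissipativity]\label{as:tail}
The function $f$ is $C^1$, and there are $L,a_1,a_2>0$ with
\[
\norm{\nabla f(\theta)}\le L(1+\norm\theta),\qquad \ip{\theta}{\nabla f(\theta)}\ge a_1\norm\theta^2-a_2\qquad\text{for all }\theta.
\]
\end{assumption}

\begin{assumption}[Nondegenerate critical points]\label{as:morse}
Near each critical point $z$, the function $f$ is $C^3$, and $H_z$ is invertible.
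\end{assumption}

There are then finitely many critical points. Their number, their values and the barriers between them are unrestricted.

\begin{assumption}[H\"older gradient]\label{as:holder}
The gradient $\nabla f$ is locally $\alpha$-H\"older for some $\alpha\in(1/2,1]$.
\end{assumption}

The exponent has a simple heuristic explanation. During one step the gradient varies by about $\eta^\alpha$. This acts as extra noise and changes the temperature by a relative amount $\eta^{2\alpha}$. Logarithms of transition rates are of order $1/\eta$, so they change by $\eta^{2\alpha-1}$.

\begin{theorem}[Gibbs law]\label{thm:gibbs}
Let Assumptions~\ref{as:tail}--\ref{as:holder} hold, and put $\delta=\eta^{\alpha-1/2}\log^3(1/\eta)$. Uniformly for $\theta$ in any fixed compact set,
\begin{equation}\label{eq:gibbs}
\sd(\theta)=\mu_\eta(\theta)\,\exp\Bigl(\frac{\norm{\nabla f(\theta)}^2}{2\sigma^2}\Bigr)\,\bigl(1+O(\delta)\bigr).
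\end{equation}
In particular, $\norm{\sd-\mu_\eta}_{\rm TV}=O(\delta)$.
\end{theorem}

The correction factor in \eqref{eq:gibbs} equals one at critical points. Thus SGD gives every local minimizer and every saddle its Gibbs weight, however small that weight is. We need this relative accuracy for the variance, which can be dominated by regions of exponentially small probability.

\section{Bias and Variance of the Constant Step Size SGD}\label{sec:bv}

\subsection{Bias above the Critical Exponent}

Theorem~\ref{thm:gibbs} transfers Laplace's method~\cite{Hwang} to SGD.

\begin{corollary}\label{cor:bias}
Let Assumptions~\ref{as:tail}--\ref{as:holder} hold, and let $\phi$ be Lipschitz. With sums over the global minimizers of $f$,
\[
\sd(\phi)=\frac{\sum_m(\det H_m)^{-1/2}\phi(m)}{\sum_m(\det H_m)^{-1/2}}+O(\delta).
\]
\end{corollary}

So SGD favors flat global minimizers by exactly the Gibbs factor, whatever the landscape between them.

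\subsection{Bias at the Critical Exponent}

\begin{theorem}[Failure at $\alpha=1/2$]\label{thm:sharp}
Let $d=1$ and $\sigma,\varepsilon>0$. There is an objective $f$ with the following properties. It satisfies Assumptions~\ref{as:tail} and~\ref{as:morse}, and $f'$ is locally $\frac12$-H\"older. Its only local minimizers are $\pm1$, and $f(\theta)=\frac\sigma2(|\theta|-1)^2$ for $|\theta|\ge3/4$. Hence $\mu_\eta(\theta>0)\to1/2$. Nevertheless,
\[
\liminf_{\eta\to0}\sd(\theta>0)\le\varepsilon,\qquad \limsup_{\eta\to0}\sd(\theta>0)\ge1-\varepsilon .
\]
\end{theorem}

Adding a quadratic in further coordinates gives an example in every dimension. The central limit theorem \eqref{eq:clt} holds for this objective at every small step size, but its center keeps moving between the two wells.

\subsection{The Limiting Variance}

Suppose that the global minimizer $\theta^*$ is unique, and set
\[
\cV^*(\phi)=\sigma^2\norm{H_{\theta^*}^{-1}\nabla\phi(\theta^*)}^2 .
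\]
This is the Polyak--Ruppert variance. It is also the Cram\'er--Rao bound, per gradient query, for estimating $\phi$ at the minimizer in the family $f-\ip{t}{\cdot}$ at $t=0$.

Let $\Lambda(\theta,\theta')$ be the infimum, over continuous paths from $\theta$ to $\theta'$, of the maximum of $f$ on the path. Define
\begin{equation}\label{eq:D}
D=\max_{m}\Bigl\{\underbrace{\Lambda(m,\theta^*)-f(m)}_{\text{barrier}}-\underbrace{(f(m)-f^*)}_{\text{suboptimality}}\Bigr\},
\end{equation}
where $m$ runs over the local minimizers other than $\theta^*$, and $D=-\infty$ if there are none.

\begin{theorem}[Efficiency and its breakdown]\label{thm:var}
Let Assumptions~\ref{as:tail}--\ref{as:holder} hold, let $\theta^*$ be the unique global minimizer, and let $\phi$ be $C^1$ with bounded gradient.
\begin{enumerate}[label=(\alph*)]
\item We have $\liminf_{\eta\to0}\cV_\eta(\phi)\ge\cV^*(\phi)$.
\item If $D<0$, then $\cV_\eta(\phi)\to\cV^*(\phi)$.
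\item Suppose that $D\ge0$, that exactly one $m$ attains \eqref{eq:D}, and that exactly one critical point $s$ has $f(s)=\Lambda(m,\theta^*)$. Then $H_s$ has a single negative eigenvalue $-\lambda$, and
\[
\cV_\eta(\phi)=\frac{4\pi}{\lambda\eta}\,\frac{\sqrt{\det H_{\theta^*}\,|\det H_s|}}{\det H_m}\,\Bigl\{\bigl(\phi(m)-\phi(\theta^*)\bigr)^2+o(1)\Bigr\}\exp\Bigl(\frac{2D}{\eta\sigma^2}\Bigr).
\]
\end{enumerate}
\end{theorem}

By (b), exponentially slow mixing is compatible with full efficiency. By (c), a well of exponentially small stationary mass can make the variance exponentially large.

\section{Examples}

\subsection{Regularized heavy-tailed regression}

For $\kappa>0$, $\kappa'\ge0$ and $q\in(3/2,2]$, consider
\[
f(\theta)=\frac1{2n}\sum_{i=1}^n\log\bigl(1+(y_i-\ip{x_i}\theta)^2\bigr)+\frac\kappa2\norm\theta^2+\kappa'\sum_j|\theta_j|^q-\ip t\theta .
\]
The case $\kappa'=0$, $t=0$ is studied in~\cite{YBVE}. Assumptions~\ref{as:tail} and~\ref{as:holder} hold with $\alpha=q-1$. Assumption~\ref{as:morse} holds for almost every $t$, by Sard's theorem applied to the gradient on each open orthant and each lower-dimensional face.

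\subsection{A tilted double well}

Let $f(\theta)=\theta^4/4-\theta^2/2+t\theta$ on $[-2,2]$, continued by its second-order Taylor polynomials at $\pm2$. For $0<t<2/\sqrt{27}\approx0.385$ there is a suboptimal local minimizer $m>0$. The three critical values sum to $-1/2$, so $D=-1/2-3f(m)$. This decreases in $t$ and vanishes at
\[
t_c=\bigl((3\sqrt3-5)/27\bigr)^{1/2}\approx0.085 .
\]
For $\phi(\theta)=\theta$, the variance tends to the Cram\'er--Rao bound if $t>t_c$. It is of order $1/\eta$ at $t=t_c$, and exponentially large if $0<t<t_c$.

\section{Discussions}

We have identified both parameters of the central limit theorem \eqref{eq:clt} on landscapes with several wells, and the H\"older exponent at which the Gibbs description breaks down.

\medskip\noindent\textbf{Consequences for variance estimation:} By Lemma~\ref{lem:well}, a run of length $e^{c/\eta}$ started near $\theta^*$ coincides, with high probability, with a run on a strongly convex objective. No estimator based on such a run can distinguish case (b) of Theorem~\ref{thm:var} from case (c).

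\medskip\noindent\textbf{Scope:} The noise in \eqref{eq:sgd} is isotropic and Gaussian. For other noise, even the exponential order of $\sd$ is in general not given by $f$~\cite{AIMM}. Our constants depend on $f$ and $d$, and we do not claim that the rate $\delta$ is optimal. Manifolds of minimizers, along which relaxation is slower, are not covered.

\appendix
\section{Proofs for Sections~\ref{sec:gibbs} and~\ref{sec:bv}}

\subsection{Preliminaries and Additional Notations}

Replacing $(f,\eta)$ by $((f-f^*)/\sigma,\eta\sigma)$, we assume $\sigma=1$ and $f^*=0$, so that $T=\eta/2$. The step size is always sufficiently small. Put
\[
\ell=\log(1/\eta),\qquad N=\lceil\ell^3/\eta\rceil .
\]
A quantity is \emph{negligible} if it is $O(\eta^k)$ for every $k$.

Let $P$ be the transition kernel and $p\le\eta^{-d}$ its density. For $\theta$ in a bounded set,
\begin{equation}\label{eq:p}
c\,e^{-\norm z^2}\le\eta^dp(\theta,\theta+\eta z)\le Ce^{-\norm z^2/3}.
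\end{equation}
If two fixed sets are at positive distance and one is bounded, a step from either into the other has probability at most $e^{-c/\eta^2}$, by linear growth. We call such steps \emph{long jumps}.

Fix $r>0$ so small that the balls $B(m,5r)$ around the local minimizers are disjoint, and that $f$ agrees on $B(m,4r)$ with a strongly convex $C^2$ function $f_m$ with bounded Hessian. One obtains $f_m$ by cutting off the remainder of the quadratic Taylor polynomial. The \emph{wells} are the balls $B(m,r)$, and $\cB$ is their union. Let $\Omega=B(0,R)$, with $R$ large and fixed, and define
\[
\tau_n=\min\{k\ge0:\ \theta_k\notin\Omega,\ \text{ or }\ k\ge n\text{ and }\theta_k\in\cB\}.
\]
The next three lemmas use only Assumptions~\ref{as:tail} and~\ref{as:morse}.

\begin{lemma}[Tails]\label{lem:tail}
\begin{enumerate}[label=(\roman*)]
\item We have $\int e^{c\norm\theta^2/\eta}d\sd\le e^{C/\eta}$.
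\item For large $R$, the probability of leaving $\Omega$ within $2N$ steps is at most $2/5$ from any point of $\Omega$, and is uniformly negligible from $B(0,R/2)$.
\item For Lipschitz $\phi$, the function $\hat h=\sum_{k\ge0}(P^k\phi-\sd(\phi))$ satisfies $|\hat h(\theta)|\le e^{C/\eta}(1+\norm\theta^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\norm{\theta-\eta\nabla f(\theta)}^2\le(1-\frac32a_1\eta)\norm\theta^2+C\eta$. For $\Psi=\exp(a_1\norm\theta^2/(4\eta))$, a Gaussian integral gives
\[
P\Psi\le Ce^{-c\norm\theta^2}\Psi\le\tfrac14\Psi+e^{C/\eta}.
\]
Hence $P^k\Psi\le4^{-k}\Psi+2e^{C/\eta}$. Letting $k\to\infty$ proves (i). Markov's inequality, summed over $1\le k\le2N$, proves (ii).

For (iii), let $n=\lceil1/\eta\rceil$. Then $P^n\norm\cdot^2\le e^{-a_1}\norm\cdot^2+C$. Following a straight segment and using \eqref{eq:p} gives a minorization for $P^n$ on any fixed ball, with constant $\epsilon=e^{-C/\eta}$. By Harris' theorem in the form of~\cite[Theorem 1.3]{HM}, $P^n$ contracts differences of probability measures by a factor $1-c\epsilon$ in total variation weighted by $1+c'\epsilon\norm\theta^2$. Sum the resulting geometric series.
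\end{proof}

\begin{lemma}[Wells]\label{lem:well}
From $\theta\in B(m,r)$, the chain leaves $B(m,2r)$ within $n$ steps with probability at most $n^2e^{-c/\eta}$. For $N\le n\le2N$, the total variation distance from $P^n(\theta,\cdot)$ to the stationary law of SGD on $f_m$ is uniformly negligible.
\end{lemma}

\begin{proof}
Until the exit we may replace $f$ by $f_m$. For $\Psi=\exp(c\norm{\theta-m}^2/\eta)$, the preceding computation now gives
\[
P\Psi\le(1+C\eta)e^{-c'\norm{\theta-m}^2}\Psi\le\Psi+C .
\]
Markov's inequality proves the first claim. Two chains for $f_m$ driven by the same noise approach each other by a factor $1-c\eta$ per step. One further step turns a distance $t$ into a total variation distance at most $t/\eta$. This proves the second claim.
\end{proof}

\begin{lemma}[Descents are short]\label{lem:short}
We have $\sup_{\theta}\E_\theta\tau_0\le C\ell/\eta$. Consequently $\PP_\theta(\tau_n>n+jC\ell/\eta)\le2^{-j}$ for all integers $n,j\ge0$.
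\end{lemma}

\begin{proof}
Let $\mathsf d(\theta)$ be the distance to the critical set, so that $\norm{\nabla f}\asymp\mathsf d$ on $\Omega$. By mollification and a partition of unity, choose a compactly supported $C^2$ function $F$ that equals $f$ near the critical points and satisfies $\norm{\nabla F-\nabla f}\le\frac12\norm{\nabla f}$ on $\Omega$. For $\theta\in\Omega$, the increment $\Delta=F(\theta_1)-F(\theta)$ satisfies
\[
\E_\theta\Delta\le-c\eta\mathsf d^2+C\eta^2,\qquad \E_\theta\bigl[\Delta^2e^{|\Delta|/\eta}\bigr]\le C\eta^2(\mathsf d^2+\eta^2).
\]
Let $g$ be a primitive of $\sum_z((t-f(z))^2+\kappa^2\eta^2)^{-1/2}$, the sum being over critical points. Then $|g''|\le g'/(\kappa\eta)$. For a large constant $\kappa$, Taylor's formula gives
\[
(P-I)(g\circ F)\le g'(F)(-c\eta\mathsf d^2+C\eta^2)\le\eta\bigl(-c_1+C_1\one\{\mathsf d^2\le C_1\eta\}\bigr).
\]
The last step uses $c/(\mathsf d^2+\eta)\le g'(F)\le C/\eta$. The oscillation of $g\circ F$ is $O(\ell)$.

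We next remove the positive term at a critical point $z$ that is not a minimizer. Let $H_ze=-\lambda e$ with $\lambda>0$ and $\norm e=1$. Put $\mathcal L=\frac12\Delta-\ip{H_zy}\nabla$ and $G(y)=(3/\lambda+\ip ey^2)^{-1/2}$. Direct differentiation gives $\mathcal LG\le-G^3/2$. Let $\chi\ge0$ be a smooth cutoff equal to one on $[0,1]$, and set
\[
\omega_z(y)=K\,G(y)\,\chi\bigl(J^{-1}\log(1+\norm y^2)\bigr).
\]
Derivatives falling on $\chi$ contribute $O(K/J)$ to $\mathcal L\omega_z$. Taking first $K$ and then $J$ large, we obtain $\mathcal L\omega_z\le\epsilon-C_1\one\{\norm y^2\le C_1\}$, for any prescribed $\epsilon>0$. Since $\omega_z$ is smooth and compactly supported, applying $P-I$ to $\omega_z((\theta-z)/\sqrt\eta)$ gives $\eta(\mathcal L\omega_z+o(1))$, uniformly on $\Omega$.

Add these functions to $g\circ F$. The sum has oscillation $O(\ell)$ and drift at most $-c_1\eta/2$ on $\Omega\setminus\cB$. Optional stopping bounds $\E_\theta\tau_0$, and the Markov property gives the tail bound.
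\end{proof}

\subsection{Proofs of Theorem~\ref{thm:gibbs} and Corollary~\ref{cor:bias}}

Let $\nu=\mu_\eta e^{\norm{\nabla f}^2/2}$. Expanding the Gaussian densities gives
\[
w(\theta,\theta'):=\log\frac{\nu(\theta)p(\theta,\theta')}{\nu(\theta')p(\theta',\theta)}
=\frac1\eta\Bigl\{2\bigl(f(\theta')-f(\theta)\bigr)-\ip{\theta'-\theta}{\nabla f(\theta)+\nabla f(\theta')}\Bigr\}.
\]
This is a multiple of the error of the trapezoidal rule. Therefore, on $\Omega\times\Omega$,
\begin{equation}\label{eq:w}
|w(\theta,\theta')|\le C\eta^\alpha\bigl(1+\norm{\theta'-\theta}^2/\eta^2\bigr).
\end{equation}
For a finite path $\gamma=(\theta_0,\dots,\theta_n)$, write $W(\gamma)=W_n=\sum_{k<n}w(\theta_k,\theta_{k+1})$. Let $\M$ be the measure on finite paths with density $\nu(\theta_0)\prod_{k<n}p(\theta_k,\theta_{k+1})$. If $\bar\gamma$ is the reversed path, then
\begin{equation}\label{eq:rev}
\M(d\bar\gamma)=e^{-W(\gamma)}\M(d\gamma).
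\end{equation}

For $n\in\{0,N\}$, call the trajectory stopped at $\tau_n$ \emph{good} if it ends in $\cB$, $\tau_n\le2N$ and $|W_{\tau_n}|\le\delta$. Call it \emph{bad} if it ends in $\cB$ and is not good. Summing \eqref{eq:w} over $N$ steps does not give a small quantity. The next lemma supplies the required cancellation.

\begin{lemma}[Descents are almost reversible]\label{lem:work}
Uniformly in $\theta\in\Omega$, the quantity $\E_\theta[1+e^{-W_{\tau_n}};\,\mathrm{bad}]$ is negligible, and $\PP_\theta(\mathrm{good})\ge1/2$. On $B(0,R/2)$, the quantity $1-\PP_\theta(\mathrm{good})$ is negligible.
\end{lemma}

\begin{proof}
Only trajectories up to the exit from $\Omega$ matter, so we may assume that $\nabla f$ is bounded and globally $\alpha$-H\"older. Use the variable $x=\theta/\eta$ and the potential $V(x)=f(\eta x)/\eta$. One step is $x\mapsto x+b(x)+\xi$ in law, where $b=-\nabla V$ is bounded and
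\[
\norm{b(x)-b(y)}\le C\eta^\alpha(1+\norm{x-y}).
\]
In these variables $w(x,y)=2(V(y)-V(x))-\ip{y-x}{\nabla V(x)+\nabla V(y)}$.

\textbf{Step 1: an exact identity for a frozen drift.} For a constant vector $a$, let $P_av(x)=\E v(x+a+\xi)$ and $A_a=-\frac12\Delta-a\cdot\nabla$. Their Fourier symbols are $e^{-z}$ and $z$, where $z=\norm q^2/2-i\ip aq$. Define a real kernel $k_a$ by
\[
\int k_a(u)e^{i\ip qu}du=\frac z{e^z-1}.
\]
The real part of $z$ vanishes only at $q=0$, so no pole is met. Thus $k_a$ and $\nabla_ak_a$ are Schwartz functions, uniformly for bounded $a$. Also $\int k_a=1$ and $\int uk_a(u)\,du=a/2$. The operator $S_av(x)=\int k_a(u)v(x+u)\,du$ satisfies $(I-P_a)S_a=A_aP_a$.

Gaussian integration by parts now gives
\begin{align*}
\E\,w(x,x+a+\xi)&=2(P_a-I)V-a\cdot\nabla V-a\cdot\nabla P_aV-\Delta P_aV\\
&=2A_aP_aV-(I-P_a)(2V+a\cdot\nabla V)=(I-P_a)\Xi_a,
\end{align*}
where
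\[
\Xi_a(x)=2S_aV-2V-a\cdot\nabla V=2\int k_a(u)\bigl[V(x+u)-V(x)-\ip u{\nabla V(x)}\bigr]du .
\]
The last expression shows that $|\Xi_a|+\norm{\nabla_a\Xi_a}\le C\eta^\alpha$.

\textbf{Step 2: unfreezing.} Put $\Xi(x)=\Xi_{b(x)}(x)$ and $\tilde w(x,y)=w(x,y)+\Xi(y)-\Xi(x)$. Apply Step 1 with $a=b(x)$. For the next iterate $y$,
\[
|\E_x\tilde w(x,y)|=\bigl|\E_x[\Xi_{b(y)}(y)-\Xi_{b(x)}(y)]\bigr|\le C\eta^{2\alpha},\qquad |\tilde w(x,y)|\le C\eta^\alpha(1+\norm\xi^2).
\]
Hence $\E_xe^{t\tilde w}\le e^{Ct^2\eta^{2\alpha}}$ for $1\le|t|\le c\eta^{-\alpha}$. For such $t$, the process
\[
\exp\bigl\{t\bigl(W_k+\Xi(x_k)-\Xi(x_0)\bigr)-Ct^2\eta^{2\alpha}k\bigr\}
\]
is a supermartingale.

\textbf{Step 3: conclusion.} The maximal inequality with $t=\pm\ell^2/\delta$ gives
\[
\PP_\theta\Bigl(\max_{k\le2N}|W_k|>\delta\Bigr)\le Ce^{-\ell^2+C\ell}.
\]
By Lemma~\ref{lem:short}, $\PP_\theta(\tau_n>2N)$ is negligible too. Since $2\alpha>1$, that lemma also gives $\E_\theta e^{C\eta^{2\alpha}\tau_n}=O(1)$. The supermartingale with $t=-4$ and the Cauchy--Schwarz inequality then yield $\E_\theta e^{-2W_{\tau_n}}=O(1)$. A second application of Cauchy--Schwarz proves the first claim. The others follow from Lemma~\ref{lem:tail}(ii).
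\end{proof}

Split the wells into two nonempty groups, with unions $A$ and $A'$. Let $\Gamma_{AA'}$ be the set of paths from $A$ to $A'$ whose intermediate points lie in $\Omega\setminus\cB$. These paths are exponentially rare, so Lemma~\ref{lem:work} does not apply to them directly.

\begin{lemma}[Transitions are almost reversible]\label{lem:cut}
We have $\M(\Gamma_{A'A})=(1+O(\delta))\,\M(\Gamma_{AA'})$.
\end{lemma}

\begin{proof}
All trajectories in this proof are stopped at $\tau_0$. Put
\[
S=\{x\in\Omega:\PP_x(\text{good and ends in }A)\ge1/4\},\qquad S'=\Omega\setminus S .
\]
Then $A\subset S$ and $A'\subset S'$. From any point of $S'$, the trajectory is good and ends in $A'$ with probability at least $1/4$. Let $J=\int_S\int_{S'}\nu(x)p(x,y)\,dy\,dx$.

We first show that steps longer than $\eta\ell$ carry a negligible fraction of $J$. Set $F(z)=\int\one_S(x)\one_{S'}(x+\eta z)\nu(x)\,dx$. The midpoint of a step from $S$ to $S'$ lies in $\Omega$, so one half of the step also goes from $S$ to $S'$. Since $f$ is Lipschitz on $\Omega$, this gives $F(2z)\le Ce^{C\norm z}F(z)$. By \eqref{eq:p}, the steps in question contribute at most
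\[
C\int_{\norm z>\ell/2}e^{-4\norm z^2/3}F(2z)\,dz\le Ce^{-c\ell^2}\int e^{-\norm z^2}F(z)\,dz\le Ce^{-c\ell^2}J .
\]

A \emph{mark} of $\gamma\in\Gamma_{AA'}$ is an index $k$ with $x=\theta_k\in S$ and $y=\theta_{k+1}\in S'$. Every path has at least one. Write $\gamma^-=(\theta_k,\dots,\theta_0)$ and $\gamma^+=(\theta_{k+1},\dots,\theta_n)$. By \eqref{eq:rev}, the product of $\M$ with counting measure on marks equals
\[
\one_S(x)\one_{S'}(y)\,\nu(x)p(x,y)\,dx\,dy\ \ e^{-W(\gamma^-)}\PP_x(d\gamma^-)\ \PP_y(d\gamma^+),
\]
restricted to $\gamma^-$ ending in $A$ and $\gamma^+$ ending in $A'$.

Call a marked path \emph{regular} if $\gamma^-$ and $\gamma^+$ are good and $\norm{y-x}\le\eta\ell$. By Lemma~\ref{lem:work}, the irregular marked paths have mass at most $\epsilon J$, with $\epsilon$ negligible. The regular ones have mass at least $J/20$. A regular path has at most $4N+1$ steps, hence at most that many marks, so $J\le CN\,\M(\Gamma_{AA'})$. By \eqref{eq:w}, a regular path also has $|W|\le3\delta$. Therefore
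\[
\M\bigl(\Gamma_{AA'}\cap\{|W|>3\delta\}\bigr)\le C\epsilon N\,\M(\Gamma_{AA'}).
\]
Now \eqref{eq:rev} gives $\M(\Gamma_{A'A})\ge e^{-3\delta}(1-C\epsilon N)\M(\Gamma_{AA'})$. Exchange $A$ and $A'$ to finish.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gibbs}]
Enlarge the compact set to a ball $\cK\supset\cB$ with $\sd(\cK^c)\le e^{-1/\eta}$. There is a constant $C_0$, independent of $R$, such that $\nu\ge e^{-C_0/\eta}$ on $\cK$ and $\M(\Gamma_{AA'})\ge e^{-C_0/\eta}$ for every splitting. For the latter, follow a shortest segment between $A$ and $A'$, which meets $\cB$ only at its ends. By Lemma~\ref{lem:tail}, we can fix $R$ with $\cK\subset B(0,R/2)$ and $\sd(\Omega^c)\le e^{-(C_0+2)/\eta}$. Put $\rho=\sd/\nu$ and $M=1+\max_\cB\rho$.

\textbf{Step 1: reduction to one value per well.} Let $O=\Omega\setminus\cB$. Iterating $\sd=\sd P$ gives
\[
\sd\one_\Omega=(\sd\one_\Omega)(P\one_\Omega)^N+\sum_{k=1}^N(\sd\one_{\Omega^c})(P\one_\Omega)^k,\qquad
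\sd\one_O=\sum_{k\ge1}(\sd\one_\cB+\sd\one_{\Omega^c})(P\one_O)^k .
\]
Substitute the second identity into the first. By Lemma~\ref{lem:short}, the terms starting in $\Omega^c$ have total density at most $C\eta^{-d}N\sd(\Omega^c)$. The other terms integrate over paths whose reversals are exactly the trajectories stopped at $\tau_N$ and ending in $\cB$. Thus \eqref{eq:rev} and Lemma~\ref{lem:work} give, for $\theta\in\cK$,
\begin{align}
\rho(\theta)&=\E_\theta\bigl[e^{-W_{\tau_N}}\rho(\theta_{\tau_N});\,\theta_{\tau_N}\in\cB\bigr]+O(e^{-1/\eta})\notag\\
&=\E_\theta\bigl[\rho(\theta_{\tau_N})\mid\theta_{\tau_N}\in\cB\bigr]+O(\delta M).\label{eq:harm}
\end{align}
By Lemma~\ref{lem:well}, two starting points in the same well give negligibly different laws of $\theta_{\tau_N}$. So $\rho$ oscillates by $O(\delta M)$ on each well.

\textbf{Step 2: comparison of wells.} Along a trajectory, passages from $A$ to $A'$ alternate with passages from $A'$ to $A$. Their stationary frequencies are therefore equal. The passages from $A$ to $A'$ that stay in $\Omega$ have frequency $\int_{\Gamma_{AA'}}\rho(\theta_0)\,d\M$. Passages that leave $\Omega$ have frequency at most $\sd(\Omega^c)$. Hence
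\[
\min_A\rho\cdot\M(\Gamma_{AA'})\le\max_{A'}\rho\cdot\M(\Gamma_{A'A})+\sd(\Omega^c).
\]
By Lemma~\ref{lem:cut}, $\min_A\rho\le\max_{A'}\rho+C\delta M$. Order the wells by decreasing value of $\rho$ at their centers, and let $A$ run through the initial segments of this order. Together with Step 1, this shows that $\rho$ oscillates by $O(\delta M)$ on $\cB$. By \eqref{eq:harm}, the same holds on $\cK$.

\textbf{Step 3: normalization.} Laplace's method gives $\int_\cK|\nu-\mu_\eta|=O(\eta)$ and $\nu(\cK)=1+O(\eta)$. Since $\int_\cK\rho\,d\nu=1-O(e^{-1/\eta})$, we obtain $|\rho-1|\le C\delta M$ on $\cK$. This forces $M\le3$ and proves both assertions.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bias}]
Theorem~\ref{thm:gibbs} and Lemma~\ref{lem:tail}(i) give $\sd(\phi)=\mu_\eta(\phi)+O(\delta)$. Laplace's method evaluates $\mu_\eta(\phi)$ with error $O(\sqrt\eta)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}

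\textbf{Step 1: construction.} Let $f_0$ be smooth and even, equal to $\frac12(|\theta|-1)^2$ for $|\theta|\ge3/4$, and with no critical point in $(-1,1)$ except a nondegenerate maximum at $0$. Let $\zeta\not\equiv0$ be smooth and supported in $I=[-2/3,-1/3]$. On $I$ we have $f_0'\ge2c_0>0$. For a large constant $A$, put
\[
g_\eta(\theta)=A\eta^{3/2}\zeta(\theta)\sin(\theta/\eta),\qquad f(\theta)=f_0(\theta)+\sum_{j\ge1}g_{\eta_j}\bigl((-1)^j\theta\bigr).
\]
We choose the $\eta_j$ inductively, with $\eta_{j+1}\le\eta_j^3$ and with $\eta_1$ so small that $\sum_j\norm{g'_{\eta_j}}_\infty\le c_0$. Then $f$ has the same critical points as $f_0$ and agrees with it near them. Its derivative is locally $\frac12$-H\"older, because $\sum_j\sqrt{\eta_j}\min(1,t/\eta_j)\le C\sqrt t$.

Fix an even $j$; odd indices are treated by reflection. Let $F$ be the sum of $f_0$ and the first $j-1$ perturbations, a smooth function. Write $\eta=\eta_j$, $x=\theta/\eta$, $q(\theta)=2F'(\theta)$ and $a(\theta)=-A\zeta(\theta)$. Whatever the later choices, one step changes $x$, in law, by
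\[
t_*+\sqrt\eta\,a\cos x+O(\eta^{3/2}),\qquad t_*=\xi-q/2 .
\]

\textbf{Step 2: a function with positive drift.} We look for $u(x)$ with
\[
u'(x)=e^{2F(\theta)/\eta+G(\theta)}\bigl\{1+\sqrt\eta\,\chi_1(\theta,x)+\eta\,\chi_2(\theta,x)\bigr\},\qquad\theta=\eta x .
\]
Here $G$ is smooth, and $\chi_1,\chi_2$ are trigonometric polynomials in $x$ whose coefficients are smooth functions of $\theta$ supported in $I$. For frozen $\theta$, define
\[
\mathcal T\chi(x)=\E\int_0^{t_*}e^{qt}\chi(x+t)\,dt .
\]
The identity $\E\int_0^{t_*}e^{st}dt=(e^{s(s-q)/2}-1)/s$ and its derivatives at $s=q$ give
\[
\mathcal T1=0,\qquad \mathcal Te^{ikx}=\frac{e^{ik(q+ik)/2}-1}{q+ik}e^{ikx},\qquad
\E\!\int_0^{t_*}\!te^{qt}dt=\frac12,\qquad \E\!\int_0^{t_*}\!t^2e^{qt}dt=\frac q4 .
\]
The multiplier is nonzero for $k\ne0$. Also $\E e^{qt_*}=1$. Taylor expansion therefore gives, uniformly for $|\theta|\le1$,
\begin{align*}
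e^{-2F/\eta-G}(Pu-u)={}&\sqrt\eta\,\bigl\{\mathcal T\chi_1+a\cos x\bigr\}\\
&+\eta\Bigl\{\mathcal T\chi_2+\tfrac12G'+\tfrac12F'F''+a\cos x\ \E\bigl[e^{qt_*}\chi_1(x+t_*)\bigr]+\tfrac12qa^2\cos^2x\Bigr\}+O(\eta^{3/2}).
\end{align*}
The constant in the remainder may depend on $F$ and $A$.

Put $z=(1-iq)/2$. The first brace vanishes for
\[
\chi_1=\operatorname{Re}\frac{a(q+i)e^{ix}}{1-e^{-z}} .
\]
The last two terms of the second brace then have frequencies $0$ and $\pm2$. Their mean is $a^2\Upsilon(q)/4$, where
\[
\Upsilon(q)=q+2\operatorname{Re}\frac{q+i}{e^z-1}=\frac{q\sinh(1/2)-\sin(q/2)}{\cosh(1/2)-\cos(q/2)} .
\]
Since $\sinh(1/2)>1/2$, we have $\Upsilon(q)>0$ for $q>0$. Choose $\chi_2$ to cancel the frequencies $\pm2$, and take
\[
G(\theta)=-\tfrac12F'(\theta)^2+2(\theta+1)-\tfrac12\int_{-1}^\theta a^2\,\Upsilon(q).
\]
The second brace now equals $1$. For small $\eta_j$, it follows that $u$ is increasing and $Pu\ge u$ on $|\theta|\le1$. Moreover,
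\begin{equation}\label{eq:G}
G(-1)=0,\qquad G(1)\le4-cA^2 .
\end{equation}
Here $c$ is independent of $j$ and $A$, because on $I$ the function $q$ stays in a fixed compact subset of $(0,\infty)$.

\textbf{Step 3: truncation.} In this step, constants are independent of $j$ and $A$. Decreasing $\eta_j$ if necessary, we have
\[
u'(-1/\eta+t)\ge\tfrac12\quad(0\le t\le1),\qquad u'(1/\eta+t)\le Ce^{G(1)+C|t|+t^2/8}\quad(t\in\R).
\]
This completes the choice of $\eta_j$. Let $\bar u$ agree with $u$ on $|x|\le1/\eta$ and be continued by constants.

For $\theta\le-1$ the drift of $\bar u$ is nonnegative, and it is at least $c$ on $[-1-\eta,-1]$. For $\theta>-1$, Step 2 shows that it is at least
\[
-\E\bigl[\,|u(x_1)-u(1/\eta)|;\ \text{the step from $x$ to $x_1$ crosses }1/\eta\,\bigr]\ge-Ce^{G(1)}e^{-c(\theta-1)^2/\eta^2}.
\]
Since $\sd(P\bar u-\bar u)=0$, we conclude that
\begin{equation}\label{eq:bal}
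\sd([-1-\eta,-1])\le Ce^{G(1)}\int e^{-c(\theta-1)^2/\eta^2}d\sd(\theta).
\end{equation}

\textbf{Step 4: conclusion.} Apply Lemmas~\ref{lem:tail}--\ref{lem:short} to the completed function $f$ and to $\sd=\sd P^{2N}$. They show that $\sd$ is negligibly close in total variation to a mixture of the laws $\mathcal N(\pm1,\eta/(2-\eta))$, with some weights $w_\pm$. Inserting this mixture in \eqref{eq:bal} and using \eqref{eq:G} gives
\[
w_-\le Ce^{-cA^2}+o(1)
\]
along the even indices. The same bound holds for $w_+$ along the odd indices. Choose $A$ with $Ce^{-cA^2}\le\varepsilon$. \qed

\subsection{Proof of Theorem~\ref{thm:var}}

For the stationary chain, define
\[
\cE(v)=\sd\bigl(v\,(I-P)v\bigr)=\tfrac12\E\bigl(v(\theta_1)-v(\theta_0)\bigr)^2,\qquad
\norm v_*^2=\E\bigl(v(\theta_1)-Pv(\theta_0)\bigr)^2 .
\]
Then $\norm v_*^2=2\cE(v)-\sd((v-Pv)^2)$. The variance formula in~\cite[Section 2]{YBVE} reads $\cV_\eta(\phi)=\norm{\hat h}_*^2$, with $\hat h$ from Lemma~\ref{lem:tail}. We approximate $\hat h$ in energy.

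\textbf{Step 1: estimates along paths.} Tile $\R^d$ by cubes of side $\eta$. Write $\langle v\rangle_Q$ for the Lebesgue average over a cube $Q$, and $v_z$ for the average over the cube containing $z$. In a fixed compact set, Theorem~\ref{thm:gibbs} gives $\sd\asymp\eta^{-d/2}e^{-f/T}$. By \eqref{eq:p},
\begin{equation}\label{eq:edges}
\cE(v)\ge c\sum_{Q,Q'\text{ touching}}\sd(Q)\,\E\bigl(v(X_Q)-v(X'_{Q'})\bigr)^2,
\end{equation}
where $X_Q,X'_{Q'}$ are independent and uniform on their cubes, and $Q=Q'$ is allowed. Join $\theta$ to $z$ by a chain of at most $C\eta^{-d}$ cubes meeting a nearly optimal path. By Cauchy--Schwarz, for $\theta\in Q$,
\begin{equation}\label{eq:path}
\langle(v-v_z)^2\rangle_Q\le\eta^{-C}e^{\Lambda(\theta,z)/T}\cE(v),
\end{equation}
uniformly for $\theta,z$ in a compact set.

We use the following fact about a nonempty set $\mathcal M$ of local minimizers and the continuous function $\Lambda_{\mathcal M}=\min_{z\in\mathcal M}\Lambda(\cdot,z)$.

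\begin{itemize}
\item[($\ast$)] If $\Lambda_{\mathcal M}(\theta)>f(\theta)$, there is a local minimizer $m'\notin\mathcal M$ with $\Lambda_{\mathcal M}(m')=\Lambda_{\mathcal M}(\theta)$ and $f(m')\le f(\theta)$. The last inequality is strict unless $\theta$ is a local minimizer.
\end{itemize}
Indeed, minimize $f$ over the component of $\{f<\Lambda_{\mathcal M}(\theta)\}$ that contains $\theta$.

Put $D(\theta)=\Lambda(\theta,\theta^*)-2f(\theta)$. If $v_{\theta^*}=0$, then \eqref{eq:path} gives
\begin{equation}\label{eq:L1}
\sd(|v|\one_Q)\le\eta^{-C}e^{D(\theta)/(2T)}\sqrt{\cE(v)}\qquad(\theta\in Q).
\end{equation}
By ($\ast$), in case (b) we have $D(\theta)<0$ for $\theta\ne\theta^*$. In case (c) we have $D(\theta)<D$ for $\theta\notin\{\theta^*,m\}$.

\textbf{Step 2: the global well.} Let $\tilde P$ and $\tilde\theta_k$ refer to SGD on $f_{\theta^*}$, and put $\tilde u=\sum_{k\ge0}(\tilde P^k\phi-\tilde P^k\phi(\theta^*))$. Then $\phi-(I-\tilde P)\tilde u$ is constant, and
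\[
\eta\nabla\tilde u(\theta)=\eta\sum_{k\ge0}\E_\theta\bigl[J_k^\top\nabla\phi(\tilde\theta_k)\bigr],\qquad J_k=\prod_{j<k}\bigl(I-\eta\nabla^2f_{\theta^*}(\tilde\theta_j)\bigr).
\]
We have $\norm{J_k}\le(1-c\eta)^k$ and $\E_\theta\norm{\tilde\theta_k-\theta^*}^2\le\norm{\theta-\theta^*}^2+C\eta$. So $\eta\nabla\tilde u$ is bounded, and tends to $H_{\theta^*}^{-1}\nabla\phi(\theta^*)$ as $(\theta,\eta)\to(\theta^*,0)$.

Let $u_0$ be $\tilde u$ times a smooth cutoff equal to one on $B(\theta^*,3r)$ and supported in $B(\theta^*,4r)$. It is $C/\eta$-Lipschitz, so $\cE(u_0)=O(1)$. Since $\sd$ concentrates at $\theta^*$,
\begin{equation}\label{eq:u0}
u_0(\theta_1)-Pu_0(\theta_0)+\ip{H_{\theta^*}^{-1}\nabla\phi(\theta^*)}{\xi_1}\to0\ \text{ in }L^2,\qquad\norm{u_0}_*^2\to\cV^*(\phi).
\end{equation}
Let $u_1=\hat h-u_0-\text{const}$, normalized by $(u_1)_{\theta^*}=0$, and let $\psi=(I-P)u_1$. Then $|\psi|\le C(1+\norm\theta)$ and $\sd(\psi)=0$. On $B(\theta^*,2r)$, the function $\psi$ is constant up to the effect of long jumps. Since $\sd$ has exponentially small mass and first moment outside this ball,
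\begin{equation}\label{eq:psi}
|\psi|\le e^{-c/\eta}\quad\text{on }B(\theta^*,2r).
\end{equation}

Call $v$ \emph{admissible} if $v_{\theta^*}=0$ and $|v|\le e^{C/\eta}(1+\norm\theta^2)$. The function $u_1$ is admissible. By Lemma~\ref{lem:tail}(i), the complement of a large fixed ball contributes at most $e^{-1/\eta}$ to $\sd(|v\psi|)$ for admissible $v$.

\textbf{Step 3: proof of (b).} By \eqref{eq:L1} and \eqref{eq:psi},
\[
\cE(u_1)=\sd(u_1\psi)\le e^{-c/\eta}\bigl(\sqrt{\cE(u_1)}+1\bigr).
\]
Hence $\norm{u_1}_*\to0$, and \eqref{eq:u0} proves (b).

\textbf{Step 4: proof of (a).} Work along a sequence on which $\cV_\eta(\phi)$ is bounded. Then $\cE(\hat h)$ and $\cE(u_1)$ are bounded. Write $B_j=B(\theta^*,jr)$. By convexity $\Lambda(\cdot,\theta^*)=f$ on $B_4$, so \eqref{eq:path} and \eqref{eq:L1} give
\[
\sd(u_1^2\one_{B_2})\le\eta^{-C},\qquad \sd(|u_1|\one_{B_3\setminus B_2})\le e^{-c/\eta}.
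\]
For a large fixed $k$, the truncation $\bar u_1=u_1\one_{B_2}\one\{|u_1|\le\eta^{-k}\}$ thus satisfies $\sd(|u_1-\bar u_1|\one_{B_2})\to0$.

Apply optional stopping to $(I-P)u_1=\psi$, at the earlier of time $N$ and the exit from $B_2$. Using stationarity, \eqref{eq:psi}, Lemma~\ref{lem:well} and the bound on long jumps, we get
\[
\sd\bigl(|u_1-P^N\bar u_1|\one_{B_1}\bigr)\le\sd\bigl(|u_1-\bar u_1|\one_{B_2}\bigr)+N\sd\bigl(|u_1|\one_{B_3\setminus B_2}\bigr)+o(1)\to0 .
\]
By Lemma~\ref{lem:well}, $P^N\bar u_1$ has negligible oscillation on $B_1$. Hence
\[
u_1(\theta_1)-Pu_1(\theta_0)=u_1(\theta_1)-u_1(\theta_0)+\psi(\theta_0)\to0
\]
in probability. Now \eqref{eq:u0} and Fatou's lemma prove (a).

\textbf{Step 5: geometry in case (c).} Let $U\ni m$ and $U^*\ni\theta^*$ be the components of $\{f<f(s)\}$ containing these points. They are distinct, but lie in one component of $\{f\le f(s)\}$. The open sublevel set has finitely many components. By the implicit function theorem and the Morse lemma, two of their closures can meet only at a critical point of index one. So $s$ has index one, $\overline U\cap\overline{U^*}=\{s\}$, and $\overline U\cup\overline{U^*}$ is an isolated component of $\{f\le f(s)\}$.

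On a neighborhood $\mathcal O$ of $\partial U\cup\partial U^*$ we have
\begin{equation}\label{eq:nb}
\Lambda_{\{m,\theta^*\}}=f .
\end{equation}
This is clear on $\partial U\cup\partial U^*$. At other nearby points, the left side is close to $f(s)$ but different from it. It therefore avoids the finitely many values allowed by ($\ast$).

Use orthonormal coordinates $y=(y_1,y')$ centered at $s$, with $U$ on the side $y_1>0$, such that
\[
f-f(s)=-\tfrac\lambda2y_1^2+\tfrac12\ip{y'}{H'y'}+O(\norm y^3),\qquad H'\succ0 .
\]
Align the cubes with these axes. Fix a small $r_0$ and a smooth cutoff $\chi$ equal to one on $B(s,r_0/2)$ and supported in $B(s,r_0)$. Let $\chi_U$ be a smooth cutoff equal to one near $\overline U\cap\{\norm y\ge r_0/2\}$, and supported in a small neighborhood of that set which misses $\overline{U^*}$. With $\Phi$ the standard normal distribution function, define
\[
u=\chi\,\Phi\bigl(y_1\sqrt{\lambda/T}\bigr)+(1-\chi)\chi_U .
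\]
Then $u=1$ near $m$, $u=0$ near $\theta^*$, and $\nabla u$ is supported in a fixed compact subset of $\mathcal O$.

On the support of $(1-\chi)\nabla\chi_U$ we have $f\ge f(s)+c$. On the support of $\nabla\chi$, either the same bound holds or $\chi_U=\one\{y_1>0\}$. Together with the expansion of $f$, this gives
\[
\norm{\nabla u}^2e^{-(f-f(s))/T}\le C\eta^{-1}e^{-c\norm y^2/\eta}.
\]
By Theorem~\ref{thm:gibbs} and \eqref{eq:p}, the energy density $\sd(\theta)\,\E_\theta(u(\theta_1)-u(\theta))^2$ is at most $C\eta^{1-d/2}e^{-f(s)/T}e^{-c\norm y^2/\eta}$, apart from long jumps. Theorem~\ref{thm:gibbs} and dominated convergence in $y/\sqrt\eta$ now yield
\begin{equation}\label{eq:cap}
\cE(u)\sim\frac{\eta\lambda}{2\pi}\sqrt{\frac{\det H_{\theta^*}}{|\det H_s|}}\,e^{-f(s)/T},\qquad
p_m:=\sd(B(m,r))\sim\sqrt{\frac{\det H_{\theta^*}}{\det H_m}}\,e^{-f(m)/T}.
\end{equation}

\textbf{Step 6: $u$ is an approximate solution.} We claim that, for admissible $v$,
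\begin{equation}\label{eq:quasi}
\sd\bigl(v\,(I-P)u\bigr)=v_m\cE(u)+O\bigl(\eta^{1/3}\sqrt{\cE(u)\cE(v)}\bigr)+O(e^{-c/\eta^2}).
\end{equation}
Let $\mathcal Q$ be the union of the cubes meeting $\{|y_1|\le\sqrt\eta\,\ell,\ \norm{y'}\le c_0\sqrt\eta\,\ell\}$. Take $c_0$ so small that $f\le f(s)-c\eta\ell^2$ on the two end cubes of every row parallel to the $y_1$-axis. Let $\varpi$ be the probability measure on $\mathcal Q$ with density proportional to $e^{-\ip{y'}{H'y'}/(2T)}$. On $\mathcal Q$ we have $\sd\ge ce^{-f(s)/T}\varpi$.

By \eqref{eq:path} and \eqref{eq:nb}, the average $\langle v^2\rangle_Q$ on the end cubes in $U^*$ is at most $\eta^{-C}e^{-c\ell^2}e^{f(s)/T}\cE(v)$. The same holds for $\langle(v-v_m)^2\rangle_Q$ on the end cubes in $U$. Each row consists of $O(\ell/\sqrt\eta)$ cubes of equal $\varpi$-mass. Summing increments along rows and using \eqref{eq:edges} gives
\begin{equation}\label{eq:row}
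\tfrac12v_m^2\le\varpi(v^2)+\varpi\bigl((v-v_m)^2\bigr)\le\frac{C\ell^2}\eta e^{f(s)/T}\cE(v)\le C\ell^2\frac{\cE(v)}{\cE(u)} .
\end{equation}

Put $v'=v-v_mu$. We must bound $\sd(v'(I-P)u)$. On $\mathcal Q$, apart from long jumps,
\[
Pu=\Phi\Bigl(\sqrt{\lambda/T}\ \frac{y_1-\eta\,\partial_1f}{\sqrt{1+2\lambda\eta}}\Bigr),\qquad\partial_1f=-\lambda y_1+O(\norm y^2).
\]
Hence, on $\mathcal Q$,
\begin{equation}\label{eq:res}
|u-Pu|\le C\eta^{3/2}\ell^2e^{-\lambda y_1^2/(2T)},\qquad |u-Pu|\,\sd\le C\sqrt\eta\,\ell^3\,\cE(u)\,\varpi .
\end{equation}
By \eqref{eq:row}, the contribution of $\mathcal Q$ is $O(\sqrt\eta\,\ell^4\sqrt{\cE(u)\cE(v)})$.

The bound on the energy density shows that $\sd((u-Pu)^2\one_{\mathcal Q^c})/\cE(u)$ is negligible. Since $v'_m=v'_{\theta^*}=0$, the relations \eqref{eq:path}, \eqref{eq:nb} and \eqref{eq:row} give $\sd(v'^2\one_{\mathcal O})\le\eta^{-C}\cE(v)$. Cauchy--Schwarz therefore handles $\mathcal O\setminus\mathcal Q$. Outside $\mathcal O$ only long jumps contribute. This proves \eqref{eq:quasi}. With \eqref{eq:res}, it also shows that $\sd((u-Pu)^2)=o(\cE(u))$, so $\norm u_*^2\sim2\cE(u)$.

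\textbf{Step 7: proof of (c).} Put
\[
q=\sd(\psi\one_{B(m,r)})=p_m\bigl(\phi(m)-\phi(\theta^*)+o(1)\bigr),\qquad M=p_m/\sqrt{\cE(u)} .
\]
By \eqref{eq:cap}, $M\asymp\eta^{-1/2}e^{D/(2T)}\to\infty$. For admissible $v$,
\begin{equation}\label{eq:source}
\sd(v\psi)=qv_m+o(M)\sqrt{\cE(v)}+o(1).
\end{equation}
To see this, use \eqref{eq:path} with $z=m$ on $B(m,r)$, where $\Lambda(\cdot,m)=f$. Use \eqref{eq:L1} and \eqref{eq:psi} on $B(\theta^*,r)$. On the rest of a large ball, use \eqref{eq:L1} with $D(\theta)\le D-c$.

The function $v=u_1-qu/\cE(u)$ is admissible, and
\[
\cE(v)=\sd(v\psi)-\frac q{\cE(u)}\,\sd\bigl(v\,(I-P)u\bigr).
\]
The terms $qv_m$ in \eqref{eq:quasi} and \eqref{eq:source} cancel, leaving $\cE(v)\le o(M)\sqrt{\cE(v)}+o(1)$. Thus $\norm v_*=o(M)$. Since $\norm{u_0}_*=O(1)$,
\[
\cV_\eta(\phi)=\frac{q^2\norm u_*^2}{\cE(u)^2}+o(M^2)=\frac{2p_m^2}{\cE(u)}\Bigl\{\bigl(\phi(m)-\phi(\theta^*)\bigr)^2+o(1)\Bigr\}.
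\]
Substituting \eqref{eq:cap} proves (c). \qed

\end{document}
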